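\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Err}{\mathrm{Err}}

\title{Minimax accuracy of cross-validation for an empirical risk minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Cross-validation is the usual way to estimate the test error of a fitted classifier. For empirical risk minimization over a class of VC dimension $d$, however, its known guarantee is no better than the order $\sqrt{d/n}$ achieved by the training error. This note shows that, on average over the sample sizes between $n$ and $2n$, cross-validation with about $d^{1/3}$ folds is accurate to order $d^{1/6}/\sqrt n$. This holds for every class, distribution and tie-breaking rule, provided $n\ge d^3\log^2(ed)$. In the worst case no estimator does better, and no other order for the number of folds does as well.
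\end{abstract}

\section{Introduction and Motivation}
In their survey of cross-validation, [Arlot and Celisse] describe the choice of the number of folds as an open question. Behind it lies a more basic one: how accurately can the test error of a fitted classifier be estimated from the data used to fit it? For stable algorithms there are good bounds, due to [Devroye and Wagner] and [Bousquet and Elisseeff] among others, but empirical risk minimization (ERM) need not be stable. For ERM over a class of VC dimension $d$, [Kearns and Ron] proved that the leave-one-out estimate is accurate to order $\sqrt{d/n}$, up to a logarithm, and [Anthony and Holden] gave related bounds for $K$ folds. These are called sanity-check bounds because the training error already achieves them, and no better general bound for ERM appears to be known. The closest recent work is by [Nachum, Urbanke and Weinberger], who ask how far cross-validation of an ERM can be from the accuracy of an independent test set. They prove that the worst-case mean squared error with $K$ folds is at least of order $\sqrt K/n$ for every ERM, and of order $K/n$ for certain learning rules. Estimators of arbitrary form are studied by [Gastpar et al.], who ask which algorithms admit tight generalization bounds, and by [Feldman et al.].

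[Gastpar et al.] observe, using parity functions, that a test error which is hard to estimate at one sample size can be easy to estimate a few observations later. Accordingly, accuracy is here averaged over the sample sizes in $[n,2n)$, with the distribution held fixed. Some such relaxation is necessary, since at a single prescribed sample size no estimator improves on $\sqrt{d/n}$ (Theorem 3). For the averaged criterion both questions are answered, up to absolute constants, whenever $n\ge d^3\log^2(ed)$. The minimax mean absolute error over all estimators, and the worst-case error of $K$-fold cross-validation for $2\le K\le d$, have the respective orders
\[
\frac{d^{1/6}}{\sqrt n}\qquad\text{and}\qquad \frac{1}{\sqrt n}\Big(\sqrt K+\frac{\sqrt d}{K}\Big).
\]
Thus $K\asymp d^{1/3}$ is minimax optimal, while leave-one-out and any fixed number of folds remain at the sanity-check rate. This agrees with the empirical finding of [Breiman] that leaving many observations out works better than leaving one out for unstable procedures. For smaller $n$ the bounds do not match, but the upper bound is still $o(\sqrt{d/n})$ whenever $d$ and $n/d$ both tend to infinity.

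Two tools in the upper bound are borrowed. One is a discrete form of the forward--backward martingale decomposition of [Lyons and Zheng]. The other is the use of convexity to pass from a free energy to its derivative, which is standard for spin glasses (see [Panchenko]). The minimax lower bound is Bayesian, as are those of [Gastpar et al.] and the analysis of the mean of a selected population by [Sackrowitz and Samuel-Cahn].

\section{Definitions and Assumptions}
Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent with law $P$ and labels $Y_i\in\{-1,1\}$. Let $\Hc$ be a class of classifiers of VC dimension at most $d$, taken countable to avoid questions of measurability. The integers $d,n,m$ satisfy $1\le d\le n$, $n\ge8$ and $1\le m\le n/2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Put
\[
D=d\log(en/d),\qquad \kappa=1+D^{1/2}(d/n)^{1/4}.
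\]

\paragraph{Definition 1:} The \textit{risk} of a classifier is $L(f)=P(f(X)\ne Y)$. An \textit{ERM rule} maps each finite sample to a member of $\Hc$ with the fewest mistakes on it, breaking ties in any measurable way. Its output on $Z_1,\dots,Z_N$ is $\hat f_N$.

\paragraph{Definition 2:} An \textit{estimator} $T$ is a sequence of statistics $T_N(Z_1,\dots,Z_N)$. It may depend on $\Hc$, the rule and $n$, but not on $P$. Its \textit{average error} and the \textit{minimax error} are
\[
\Err(T,P)=\frac1n\sum_{N=n}^{2n-1}\E\big|T_N-L(\hat f_N)\big|,\qquad
\mathcal M(n,d)=\sup_{\Hc,\ \mathrm{ERM\ rule}}\ \inf_T\ \sup_P\ \Err(T,P).
\]
The target is the random risk of the classifier fitted to all $N$ observations.

\paragraph{Definition 3:} For each $N$, fix a nonempty collection $\mathcal I_N$ of $m$-element subsets of $\{1,\dots,N\}$. Let $\hat f_N^{-I}$ be the output of the rule when the observations indexed by $I$ are deleted. \textit{Cross-validation with hold-out size $m$} is the estimator
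\[
\CV^m_N=\frac1{|\mathcal I_N|}\sum_{I\in\mathcal I_N}\frac1m\sum_{i\in I}\mathbf 1\{\hat f_N^{-I}(X_i)\ne Y_i\}.
\]
This includes a single hold-out set, exhaustive leave-$m$-out, and $\lfloor N/m\rfloor$ disjoint folds. The results hold for every choice of the collections.

\paragraph{Definition 4:} Given $P$, let $\Hc_0\subseteq\Hc$ be a maximal set whose members disagree pairwise with probability greater than $d/n$. Each $f\in\Hc$ then has a \textit{proxy} $f^\circ\in\Hc_0$ with $P(f\ne f^\circ)\le d/n$. For $f\in\Hc_0$ and real $\mu$, put
\[
r(f)=L(f)-\min_{\Hc_0}L,\qquad
v_k(f)=\frac1{\sqrt k}\sum_{i=1}^k\big(L(f)-\mathbf 1\{f(X_i)\ne Y_i\}\big),\qquad
\Phi_k(\mu)=\max_{f\in\Hc_0}\{v_k(f)-\mu r(f)\}.
\]
Also put $\gamma_k=\sup_{f\in\Hc}\#\{i\le k: f(X_i)\ne f^\circ(X_i)\}$.

\medskip\noindent Three standard facts will be used.
\begin{itemize}
\item[(F1)] For a sample of size $k$, the expected supremum over $\Hc$ of the absolute difference between risk and training error is at most $C\sqrt{d/k}$ (Section 3 of [Boucheron, Bousquet and Lugosi]). In particular, $\E\|v_k\|_\infty\le C\sqrt d$.
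\item[(F2)] By the packing bound of [Haussler], $|\Hc_0|\le e(d+1)(2en/d)^d$. Hence $\log|\Hc_0|\le CD$.
\item[(F3)] Let a class of sets have growth function $\Pi$, and let $P_k$ be the empirical measure. With probability at least $1-\eta$, every set $A$ in the class satisfies $kP_k(A)\le2kP(A)+4\log(4\Pi(2k)/\eta)$ (Section 5.1 of [Boucheron, Bousquet and Lugosi]). For the sets $\{f\ne f^\circ\}$ and $k\le5n$, Sauer's lemma gives $\Pi(2k)\le(10en/d)^{2d}$. Hence $\E\gamma_k\le CD$.
\end{itemize}

\section{Theorems}
\paragraph{Theorem 1:} For every real $\mu$ and all integers $n/2\le i\le j\le5n$ with $j-i\le5m$,
\[
\E\big|\Phi_j(\mu)-\Phi_i(\mu)\big|\le C\kappa\sqrt{m/n}.
\]
\paragraph{Proof:} The normalized process $v_k$ has the same drift forward and backward in time. If each increment of a smoothed maximum is expanded symmetrically about its two endpoints, the drifts cancel and two martingales remain.

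For $\beta>0$ let $F(v)=\beta^{-1}\log\sum_{f\in\Hc_0}\exp\{\beta(v(f)-\mu r(f))\}$. By (F2),
\begin{equation}\label{soft}
0\le F(v_k)-\Phi_k(\mu)\le CD/\beta .
\end{equation}
The gradient $\pi_k=\nabla F(v_k)$ is a probability vector, so $G_k=\langle\pi_k,v_k\rangle$ satisfies $\E|G_k|\le C\sqrt d$ by (F1).

Let $w_k=v_k-v_{k-1}$ and $a_k=1-\sqrt{1-1/k}\le1/k$. Write $\xi_k$ for the $k$th centered summand in Definition 4, so that $\|\xi_k\|_\infty\le1$. Then $w_k=\xi_k/\sqrt k-a_kv_{k-1}$, and therefore $\|w_k\|_\infty\le2/\sqrt k$. Independence gives the first identity below, and exchangeability of $\xi_1,\dots,\xi_k$ gives the second:
\[
\E[w_k\mid v_1,\dots,v_{k-1}]=-a_kv_{k-1},\qquad \E[w_k\mid v_k,v_{k+1},\dots]=a_kv_k .
\]
Consequently
\[
A_k=\langle\pi_{k-1},w_k\rangle+a_kG_{k-1}\qquad\text{and}\qquad B_k=\langle\pi_k,w_k\rangle-a_kG_k
\]
are martingale differences and reverse martingale differences, respectively. Their second moments are at most $4/k$.

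Now let $\phi(t)=F(v_{k-1}+tw_k)$. Under the probability vector $\nabla F(v_{k-1}+tw_k)$, the variance of $w_k$ is $\phi''(t)/\beta$ and its third central moment is $\phi'''(t)/\beta^2$. Hence $|\phi'''|\le2\beta\|w_k\|_\infty\phi''$. The trapezoid rule gives $\phi(1)-\phi(0)=\frac12(\phi'(0)+\phi'(1))+R_k$, where
\[
|R_k|=\Big|\frac12\int_0^1t(1-t)\phi'''(t)\,dt\Big|\le\frac{\beta}{2\sqrt k}\big(\phi'(1)-\phi'(0)\big).
\]
Since $\phi'(0)=A_k-a_kG_{k-1}$ and $\phi'(1)=B_k+a_kG_k$, it follows that
\[
\E|R_k|\le\frac{\beta a_k}{2\sqrt k}\,\E(G_k+G_{k-1})\le C\beta\sqrt d\,k^{-3/2}.
\]
Summing the increments over $i<k\le j$ yields
\[
F(v_j)-F(v_i)=\frac12\sum_kA_k+\frac12\sum_kB_k+\frac12\sum_ka_k(G_k-G_{k-1})+\sum_kR_k .
\]
By orthogonality, each of the first two sums has mean absolute value at most $C\sqrt{m/n}$. The $a_k$ decrease, so summation by parts bounds the mean absolute value of the third by $2a_{i+1}\max_k\E|G_k|\le C\sqrt d/n\le C\sqrt{m/n}$. Together with (\ref{soft}), this gives
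\[
\E|\Phi_j(\mu)-\Phi_i(\mu)|\le C\Big(\sqrt{\frac mn}+\beta\,\frac mn\sqrt{\frac dn}+\frac D\beta\Big).
\]
Choose $\beta$ so that the last two terms are equal. Each is then $(\kappa-1)\sqrt{m/n}$. \hfill$\square$

\paragraph{Theorem 2:} For every class $\Hc$, every ERM rule and every $P$,
\[
\Err(\CV^m,P)\le C\Big(\frac{\kappa}{\sqrt m}+\frac mn\sqrt{\frac dn}\Big).
\]
\paragraph{Proof:} Up to its sign and a discretization error, the excess risk of an ERM is a slope of the convex function $\Phi_k$. Deleting $m$ observations changes this function little, by Theorem 1, and shifts slightly the point at which the slope is taken. Slopes are monotone, so the effects of the shifts telescope over the sample sizes.

Given the observations outside $I$, the validation error on $I$ has mean $L(\hat f_N^{-I})$ and variance at most $1/(4m)$. It therefore suffices to bound the average over $N$ of
\[
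\varepsilon_N=\max_{I\in\mathcal I_N}\E\big|L(\hat f_N^{-I})-L(\hat f_N)\big|.
\]
By (F1), both classifiers have expected excess risk at most $C\sqrt{d/n}$, so $\varepsilon_N\le C\sqrt{d/n}$. If $m<D\sqrt{n/d}$, then $\kappa/\sqrt m\ge\sqrt{d/n}$ and the theorem follows. Assume from now on that $m\ge D\sqrt{n/d}$, which implies $d/n\le D/m\le\kappa/\sqrt m$.

Set $\delta=0.6\,m/\sqrt n$ and $\Delta_k(\mu)=(\Phi_k(\mu)-\Phi_k(\mu+\delta))/\delta$. Since $\Phi_k$ is convex and nonincreasing, $\Delta_k$ is nonincreasing and nonnegative. For $i,j$ as in Theorem 1,
\begin{equation}\label{slope}
\E|\Delta_j(\mu)-\Delta_i(\mu)|\le C\kappa/\sqrt m .
\end{equation}
Write $\mu_N=\sqrt N-2\delta$. The choice of $\delta$ ensures that, for $n\le N<2n$,
\begin{equation}\label{roots}
\sqrt{N-m}\ge\sqrt N-\delta,\qquad \mu_{N+5m}\ge\sqrt N,\qquad \mu_N\ge0.4\sqrt n .
\end{equation}

Let $f$ be any empirical risk minimizer for $Z_1,\dots,Z_k$. Its proxy makes at most $\gamma_k$ more mistakes than any $f'\in\Hc_0$, and $f'$ makes $kL(f')-\sqrt k\,v_k(f')$ mistakes. Hence, for all $\mu$,
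\[
\Phi_k(\mu)\ge v_k(f^\circ)-\mu r(f^\circ)\ge\Phi_k(\sqrt k)-\gamma_k/\sqrt k-(\mu-\sqrt k)\,r(f^\circ).
\]
Take $\mu=\sqrt k\pm\delta$. For $k\in\{N-m,N\}$, the monotonicity of $\Delta_k$ and (\ref{roots}) give
\begin{equation}\label{sandwich}
\Delta_k(\sqrt N)-3\gamma_k/m\ \le\ r(f^\circ)\ \le\ \Delta_k(\mu_N)+3\gamma_k/m .
\end{equation}
Fix $I$ and relabel the observations so that $I$ indexes the last $m$ of them. Then $\hat f_N^{-I}$ and $\hat f_N$ are empirical risk minimizers for the first $N-m$ and the first $N$ observations, so (\ref{sandwich}) applies to both. Passing to a proxy changes the risk by at most $d/n$. By (\ref{slope}) and (F3),
\[
\varepsilon_N\le\E\Delta_N(\mu_N)-\E\Delta_N(\sqrt N)+C\kappa/\sqrt m .
\]
Put $\psi(N)=\E\Delta_N(\mu_N)\ge0$. By (\ref{roots}) and (\ref{slope}),
\[
\E\Delta_N(\sqrt N)\ge\E\Delta_N(\mu_{N+5m})\ge\psi(N+5m)-C\kappa/\sqrt m ,
\]
and so $\varepsilon_N\le\psi(N)-\psi(N+5m)+C\kappa/\sqrt m$.

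Some $f\in\Hc_0$ has $r(f)=0$, so $\E\Phi_N(\mu)\ge0$ for every $\mu$. Convexity and (F1) then give, for all $N\ge n$,
\[
\psi(N)\le\frac{\E\Phi_N(0)-\E\Phi_N(\mu_N)}{\mu_N}\le C\sqrt{d/n}.
\]
Therefore
\[
\frac1n\sum_{N=n}^{2n-1}\varepsilon_N\le\frac1n\sum_{N=n}^{n+5m-1}\psi(N)+\frac{C\kappa}{\sqrt m}
\le C\,\frac mn\sqrt{\frac dn}+\frac{C\kappa}{\sqrt m},
\]
as required. \hfill$\square$

\paragraph{Theorem 3:} (a) There is a class with $|\Hc|\le2^d$ such that every ERM rule and every estimator satisfy
\[
\sup_P\Err(T,P)\ge c\,d^{1/6}/\sqrt n .
\]
(b) There is also a class with $|\Hc|\le2^d$ such that every ERM rule and every estimator satisfy $\sup_P\E|T_n-L(\hat f_n)|\ge c\sqrt{d/n}$ at the single sample size $n$.

\paragraph{Proof:} The class in (a) consists of $J\asymp d^{1/3}$ groups, each tuned to its own range of sample sizes. In that range, the winner of the group may be a better classifier with some luck or a worse one with more luck, and the posterior cannot tell which. A sequence of switches steers the ERM into the group tuned to the current sample size.

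For bounded $d$, both claims follow from the $c/\sqrt n$ lower bound for estimating a Bernoulli mean, with $\Hc$ a single classifier. So let $d$ be large.

\textit{Step 1: a switch.} A switch has $s$ atoms, each with probability $q\le1/4$ and a fair coin as its label, and one \textit{toll} atom with label $+1$. A classifier has the switch \textit{off} if it predicts $+1$ on all these atoms. It has the switch \textit{on} if it predicts $-1$ on the toll atom, the other $s$ predictions being arbitrary.

Let $S_N$ be the number of negative labels minus the number of positive labels seen at one fair atom in $N$ observations, and let $g(N)=\E\max(S_N,0)$. Then
\[
g(N+1)-g(N)=\frac q2\,\Prob(S_N=0)=\frac q{4\pi}\int_{-\pi}^{\pi}(1-q+q\cos t)^N\,dt\sim\frac12\sqrt{\frac q{2\pi N}}
\]
as $Nq\to\infty$, uniformly in $q\le1/4$. Summation gives $g(N)\sim\sqrt{Nq/(2\pi)}$. Hence there is a constant $C_0\ge1$ such that, if $nq\ge C_0$ and $n/2\le N\le2n$,
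\[
g(N)\asymp\sqrt{nq},\qquad \frac{g(N)}N-\frac{g(N+1)}{N+1}\ge c\sqrt q\,n^{-3/2}.
\]
For an integer \textit{date} $N^*\in[n,2n]$, give the toll atom probability $\rho=sg(N^*)/N^*$. Then $\rho\asymp s\sqrt{q/n}$, and $\rho\le sq$ because $g(N)\le\sqrt{Nq}$. Turning the switch on raises the risk by exactly $\rho$.

Let $\Gamma$ be the number of training mistakes saved by turning the switch on with the best predictions. Its mean is $sg(N)-N\rho$. Replacing one observation changes $\Gamma$ by at most $2$, and only if the old or the new value lies in the switch. By the preceding display and the Efron--Stein inequality, for $n/2\le N\le2n$,
\begin{equation}\label{switch}
\E\Gamma\text{ has the sign of }N^*-N,\qquad |\E\Gamma|\ge cs\sqrt{q/n}\,|N-N^*|,\qquad \operatorname{Var}\Gamma\le Cnsq .
\end{equation}

\textit{Step 2: the class and the prior.} Let $\Lambda$ be a large absolute integer, to be fixed in Step 4. Let $J=\lfloor\epsilon d^{1/3}\rfloor$, where $\epsilon>0$ is a small constant chosen after $\Lambda$. Put $\lambda=\sqrt{J/n}$ and $N_j=n+\lfloor jn/J\rfloor$ for $0\le j\le J$. Take $J$ disjoint switches with dates $N_1,\dots,N_J$ and with
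\[
s=\Lambda^2J^2,\qquad q=1/(4\Lambda^2J^3).
\]
For small $\epsilon$, one has $nq\ge C_0$ and $n\ge100J^2$. The switches have total probability at most $1/2$. Add an atom with label $+1$, on which every classifier predicts $+1$, to bring the total to $1/2$.

The remaining probability $1/2$ lies on a cube of $\pm1$ vectors, all with label $+1$. Its coordinates form $J$ groups. Group $j$ has $Q_j=Q_{j1}+Q_{j2}$ coordinates, where
\[
Q_{j\tau}=\big\lceil\sqrt J\,\cosh(\tau\lambda)^{N_j/2}\big\rceil,\qquad\tau=1,2 .
\]
Each coordinate has a \textit{type} $\tau\in\{1,2\}$. Given that $X$ falls in the cube, its coordinates are independent, and a coordinate of type $\tau$ has mean $-\tanh(\tau\lambda)$. The types are the only unknown part of $P$. Under the prior they are independent, and a coordinate of group $j$ has type $\tau$ with probability $Q_{j\tau}/Q_j$.

A classifier of \textit{index} $j$ predicts by one coordinate of group $j$ on the cube, has the switches $b<j$ off, and has the switches $b\ge j$ on. Let $\Hc$ consist of all such classifiers. Since $\log\cosh(2\lambda)\le2\lambda^2$, it satisfies $\log_2|\Hc|\le\Lambda^2J^3+CJ\le d$ for small $\epsilon$.

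Fix $N$ in the middle third of some interval $[N_{j-1},N_j]$. At least $n/4$ sample sizes are of this kind. In the next two steps, probabilities are taken over both the prior and the sample, and the constants $c,C,c_0,c_1$ do not depend on $\Lambda$.

\textit{Step 3: the best coordinate in each group.} Let $M$ be the number of observations in the cube. By Chebyshev's inequality, the event $\mathcal E=\{|M-N/2|\le n/(4J)\}$ has probability at least $1/2$. Condition on a value of $M$ allowed by $\mathcal E$.

The \textit{score} of a coordinate is its sum over these $M$ observations, so a coordinate with score $u$ makes $(M-u)/2$ mistakes. Let $p_M$ be the probability mass function of a sum of $M$ fair signs. The expected number of coordinates in group $i$ with type $\tau$ and score $u$ is
\[
\nu_{i\tau}(u)=Q_{i\tau}\cosh(\tau\lambda)^{-M}\,p_M(u)\,e^{-\tau\lambda u}.
\]
Here $|M-N_i/2|\le(2+|i-j|)/\lambda^2$ and $M\asymp n$. Also $p_M(u)\le C/\sqrt n$ for all $u$, and $p_M(u)\ge c/\sqrt n$ for $u\in[0,2\sqrt n]$ of the same parity as $M$. Thus
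\begin{equation}\label{intensity}
\nu_{i\tau}(u)\le C\lambda e^{C|i-j|-\lambda u}\quad(u\ge0),\qquad
\nu_{j\tau}(u)\asymp\lambda\quad(0\le u\le2/\lambda,\ u\equiv M\bmod 2).
\end{equation}
By the first bound, for $y\ge0$, group $i$ contains a score of at least $y$ with probability at most $Ce^{C|i-j|-\lambda y}$.

The scores in group $j$ are independent and identically distributed. Let $\alpha$ be the probability that one of them lies in $[0,2/\lambda]$, and $\alpha'$ the probability that it exceeds $2/\lambda$. By (\ref{intensity}), $Q_j\alpha\ge c$ and $Q_j\alpha'\le C$. Moreover $\alpha'\le1/2$, since a score is stochastically smaller than a sum of fair signs. The largest score in group $j$ therefore lies in $[0,2/\lambda]$ with probability at least
\[
(1-\alpha')^{Q_j}\big(1-(1-\alpha)^{Q_j}\big)\ge c .
\]
Removing the conditioning, this event and $\mathcal E$ hold together with probability at least some $c_0>0$.

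\textit{Step 4: the choice made by the ERM.} By (\ref{switch}), the saving $\Gamma_b$ of switch $b$ has positive mean for $b\ge j$ and negative mean for $b<j$. Furthermore, for some $c_1>0$,
\[
|\E\Gamma_b|\ge2c_1\Lambda(1+|b-j|)/\lambda,\qquad\operatorname{Var}\Gamma_b\le C/\lambda^2 .
\]
Apply Chebyshev's inequality and sum over $b$. Outside an event of probability $C/\Lambda^2$, every $\Gamma_b$ has the sign of its mean and absolute value at least $c_1\Lambda/\lambda$. In that case, outside the cube, every classifier of index $i\ne j$ makes at least $c_1\Lambda|i-j|/\lambda$ more mistakes than the best one of index $j$.

By Step 3, the probability that $\mathcal E$ holds and some group $i\ne j$ contains a score of at least $c_1\Lambda|i-j|/\lambda$ is at most $C\sum_{l\ge1}e^{(C-c_1\Lambda)l}$. Fix $\Lambda$ so that these two exceptional probabilities total at most $c_0/2$. Then, with probability at least $c_0/2$, the event $\mathcal E$ holds and every empirical risk minimizer uses a coordinate of group $j$ with a score $u\in[0,2/\lambda]$.

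The chosen coordinate is determined by the sample, and the posterior distribution of the types factorizes over coordinates. The posterior odds of its two types are therefore $\nu_{j1}(u)/\nu_{j2}(u)\asymp1$. The two corresponding values of $L(\hat f_N)$ differ by $(\tanh2\lambda-\tanh\lambda)/4\ge c\lambda$. Hence $\E|T_N-L(\hat f_N)|\ge c\lambda$ for every estimator. The prior does not depend on $N$, so averaging over $N$ proves (a).

For (b), omit the switches and give the cube probability one. Take $J=\lfloor\epsilon d\rfloor$, $\lambda=\sqrt{J/n}$, and a single group with $Q_\tau=\lceil\sqrt J\cosh(\tau\lambda)^n\rceil$. For small $\epsilon$, one has $|\Hc|\le2^d$ and $\lambda\le1/2$. Now $M=n$, so (\ref{intensity}) holds for this group. Step 3 and the preceding paragraph give an error of at least $c\lambda$. \hfill$\square$

\paragraph{Theorem 4:} For every $m$ there are a class with $|\Hc|\le2^d$ and, for every ERM rule, a distribution $P$ such that
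\[
\Err(\CV^m,P)\ge c\Big(\min\Big\{\frac1{\sqrt m},\sqrt{\frac dn}\Big\}+\frac mn\sqrt{\frac dn}\Big).
\]
\paragraph{Proof:} A large hold-out set is biased because the learning curve falls. A small one is biased on those samples where a lucky winner survives the deletion, since it is then validated on data that helped it win. It suffices to prove the bound for each term separately. Whenever a term is at most $C/\sqrt n$, Theorem 3(a) already does so.

\textit{The second term.} Here $d$ may be assumed large. Use one switch with $s=\lfloor\epsilon d\rfloor$, $q=1/(4s)$ and date $\lfloor5n/4\rfloor$, where $\epsilon$ is small enough that $nq\ge C_0$. Put the remaining probability on an atom that is always classified correctly. Let $\Hc$ consist of the $2^s+1$ classifiers that have the switch on or off.

By (\ref{switch}) and Chebyshev's inequality, the ERM turns the switch on with probability at least $3/4$ at sample sizes in $[n/2,n]$, and at most $1/4$ at sample sizes in $[3n/2,2n]$. Write $\bar L(k)=\E L(\hat f_k)$, so that $\E\CV^m_N=\bar L(N-m)$. Then
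\[
n\,\Err(\CV^m,P)\ge\sum_{N=n}^{2n-1}\big(\bar L(N-m)-\bar L(N)\big)
=\sum_{k=n-m}^{n-1}\bar L(k)-\sum_{k=2n-m}^{2n-1}\bar L(k)\ge\frac{m\rho}2\ge cm\sqrt{\frac dn}.
\]

\textit{The first term.} Put $J=\lfloor\min\{n/m,d/100\}\rfloor$, which may be assumed large. Let $X$ consist of $Q=2^J$ independent fair signs, let $Y=1$, and let $\Hc$ consist of the coordinates. Every risk equals $1/2$. Fix $N\in[n,2n)$, let $U_k$ be the sum of coordinate $k$ over the sample, and write $U$ for a generic such sum.

The identity $p_N(x+2)/p_N(x)=(N-x)/(N+x+2)$ gives the standard binomial estimates
\[
\Prob(U\ge x)\asymp\frac Nx\,p_N(x),\qquad \Prob(U\ge x)\ge e^{-Cx^2/N},\qquad \E[U^2\mid U\ge x]\le Cx^2
\]
for attainable $x\in[\sqrt N,N/4]$. Let $u$ be the smallest attainable value with $\Prob(U>u)\le1/Q$, so that $\Prob(U\ge u)>1/Q$. The second estimate and Hoeffding's inequality give $c\sqrt{JN}\le u\le1.2\sqrt{JN}\le N/8$.

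Put $y=B\sqrt{N/J}$ for a constant $B$ chosen below. Once $J$ exceeds a constant depending on $B$, one has $u\ge\max\{\sqrt N,y+2\}$. The ratio identity and the first estimate then give $\Prob(U\ge u+y)\ge e^{-C(B+1)}/Q$. Since $(1-1/Q)^{Q-1}\ge1/e$, the disjoint events
\[
\mathcal E_k=\{U_k\ge u+y,\ U_l\le u\text{ for all }l\ne k\}
\]
have total probability at least $e^{-C(B+1)}$.

Fix $k$ and a hold-out set $I$, and let $k'$ be the coordinate chosen after deleting $I$. Let $V$ and $V'$ be the sums over $I$ of coordinates $k$ and $k'$. On $\mathcal E_k$, either $k'=k$ and $V=V'$, or $U_{k'}-V'\ge U_k-V$ forces $V-V'\ge y$. In both cases
\[
V'\ge V-(V-V')^2/y .
\]
Given $U_k$, the variable $V$ has mean $mU_k/N$ and variance at most $m$. Hence $\E[V\mid\mathcal E_k]\ge mu/N$ and $\E[V^2\mid\mathcal E_k]\le m+Cm^2J/N\le Cm$.

Next condition on all of coordinate $k$ and on the observations outside $I$. These determine $k'$, and if $k'\ne k$ then $V'$ is a sum of $m$ fresh fair signs. The requirement in $\mathcal E_k$ on the other coordinates is independent of coordinate $k$ and has probability at least $1/e$. Therefore $\E[V'^2\mathbf 1\{k'\ne k\}\mid\mathcal E_k]\le em$. Combining these bounds,
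\[
\E[V'\mid\mathcal E_k]\ge\frac{mu}N-\frac{Cm}y\ge m\sqrt{\frac JN}\Big(c-\frac CB\Big),
\]
where $c$ and $C$ do not depend on $B$. Fix $B=2C/c$. The validation error on $I$ is $1/2-V'/(2m)$, so $\E[1/2-\CV^m_N\mid\mathcal E_k]\ge c\sqrt{J/n}$. Summing over the events $\mathcal E_k$ gives $\E|\CV^m_N-1/2|\ge c\sqrt{J/n}$ for every $N\in[n,2n)$. \hfill$\square$

\paragraph{Theorem 5:} For all $n$ and $d$ as in section 2,
\[
c\,\frac{d^{1/6}}{\sqrt n}\le\mathcal M(n,d)\le C\Big(\frac{d^{1/6}}{\sqrt n}+\Big(\frac dn\Big)^{2/3}\log^{1/3}\frac{en}d\Big),
\]
and cross-validation attains the upper bound. If $n\ge d^3\log^2(ed)$, then $\mathcal M(n,d)\asymp d^{1/6}/\sqrt n$. In that range, for $K=n/m\in[2,d]$,
\[
\sup_{\Hc,\ \mathrm{ERM\ rule},\ P}\Err(\CV^m,P)\asymp\frac1{\sqrt n}\Big(\sqrt K+\frac{\sqrt d}K\Big),
\]
while for $K>d$ the left side is at least $c\sqrt{d/n}$. Hence, as $d\to\infty$ in that range, cross-validation attains the minimax order if and only if $K\asymp d^{1/3}$.

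\paragraph{Proof:} A class of size at most $2^d$ has VC dimension at most $d$, so the lower bounds are Theorems 3(a) and 4. For the upper bound, take $m=\lfloor(n/4)(\kappa^2/d)^{1/3}\rfloor$. This lies in $[1,n/2]$, because $n\ge8$ and
\[
1/n\le\kappa^2/d\le2+2\sqrt{d/n}\,\log(en/d)\le5 .
\]
Theorem 2 bounds the error by $C\kappa^{2/3}d^{1/6}/\sqrt n$, which has the stated order. Finally, $(\kappa-1)^4=d^3\log^2(en/d)/n$ is bounded when $n\ge d^3\log^2(ed)$. In that range Theorems 2 and 4 agree for all $m\ge n/d$. \hfill$\square$

\section{Discussion}
An empirical risk minimizer may change completely when one observation is deleted. The results above show that its risk nevertheless changes little at most sample sizes, and that this is enough for cross-validation to beat the sanity-check bound and attain the minimax rate. By Markov's inequality, for each $P$ the expected error exceeds $1/\eta$ times the bound of Theorem 2 at no more than a fraction $\eta$ of the sample sizes in $[n,2n)$. The exceptional sizes depend on $P$, and Theorem 3(b) shows that they cannot be eliminated.

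The optimality of $d^{1/3}$ folds is a worst-case statement about mean absolute error, and a particular class may permit a faster rate or favor another choice. The exact order of $\mathcal M(n,d)$ for $d\le n\ll d^3\log^2(ed)$ is not determined here.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item M. Anthony and S. B. Holden. Cross-validation for binary classification by real-valued functions: theoretical analysis. \textit{COLT}, 1998.
\item S. Arlot and A. Celisse. A survey of cross-validation procedures for model selection. \textit{Statistics Surveys} 4, 2010, Section 10.3.
\item S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \textit{ESAIM: Probability and Statistics} 9, 2005.
\item O. Bousquet and A. Elisseeff. Stability and generalization. \textit{Journal of Machine Learning Research} 2, 2002.
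\item L. Breiman. Heuristics of instability and stabilization in model selection. \textit{Annals of Statistics} 24, 1996.
\item L. Devroye and T. J. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. \textit{IEEE Transactions on Information Theory} 25, 1979.
\item V. Feldman, S. Kale, V. Raman, K. Talwar and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.
\item M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.
\item D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \textit{Journal of Combinatorial Theory, Series A} 69, 1995.
\item M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \textit{Neural Computation} 11, 1999.
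\item T. J. Lyons and W. A. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \textit{Ast\'erisque} 157--158, 1988.
\item I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025. See also: Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859, 2026.
\item D. Panchenko. \textit{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\item H. Sackrowitz and E. Samuel-Cahn. Evaluating the chosen population: a Bayes and minimax approach. In \textit{Adaptive Statistical Procedures and Related Topics}, IMS, 1986.
\end{list}

\end{document}
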